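# Sharp Segregation Thresholds for Poisson-Binomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much precincts must differ for individual vote choice to be recoverable from precinct totals by logistic regression. Suppose every voter's probability lies within $\delta/2$ of one half, and let $\rho$ be the smallest share of covariate variation that lies between precincts. There are two sharp thresholds. Above $\rho=\delta^2$, the exact log-likelihood of large precincts is concave for every election outcome. Below it, maximizing the likelihood is NP-hard. When the returns come from the model, the threshold drops to $\rho=\delta^4/(2-\delta^2)^2$. Above this value, a polynomial-time estimator attains the same rate as if all ballots were public. Below it, recovery is intractable unless NP = RP, even where maximum likelihood is consistent. We also show that the usual Normal approximation can create spurious optima where the exact log-likelihood is concave.

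## 1. Introduction

Ballots are secret, but voterfiles and precinct returns are public. Ecological inference uses the public records to learn about the secret ones. It began with regressions on precinct averages [8] and later incorporated individual covariates [14]. Poisson-Binomial logistic regression [15, 16] gives each voter a logistic probability and fits the implied distribution of the precinct total. Fishman and Rosenman [7] used a Normal approximation to this likelihood to fit 544 statewide U.S. contests.

They also raised a question about its geometry. The likelihood of one precinct is typically multimodal, yet sums over differing precincts were easy to optimize in their experiments. They suggested that enough variation across precincts yields identifiability and removes local optima. To our knowledge, the existing curvature guarantees are local and asymptotic [7, 15], and consistency is proved by assuming identifiability and access to a global maximizer. Recent applications still proceed without a concavity guarantee [4].

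Related work does not settle the question. Efficient algorithms for learning from label proportions are known for i.i.d. bags [3] and for Gaussian features [2], and worst-case versions of that problem are NP-hard [6, 17]. McCartan and Kuriwaki [13] identify group means under ignorability and a positivity condition on precinct compositions. Closest to our approach, Javanmard et al. [11] bound the error of a regression on bag averages in terms of within-bag variation. Their bounds contain a bias term that persists when this variation is held fixed.

We give a worst-case answer in terms of one generalized eigenvalue of the voterfile, which can be computed before any vote is cast. We make no distributional assumption on the covariates. Section 3 locates the threshold for concavity. Section 4 locates the lower threshold for identification and efficient computation. Section 5 studies local optima. All proofs are in App. A.

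## 2. Poisson-Binomial Logistic Regression

Precinct $i\in[n]$ has $m_i$ voters, and $N=\sum_i m_i$. The covariates $x_{ij}\in\mathbb R^d$ are the rows of a fixed matrix $X$ of rank $d$. Under the parameter $\beta$, the votes $V_{ij}$ are independent Bernoulli variables with means $p_{ij}=\sigma(x_{ij}^\top\beta)$, where $\sigma(z)=1/(1+e^{-z})$. We see only the counts $Y_i=\sum_jV_{ij}$, which have mean $\mu_i(\beta)$ and variance $\varsigma_i(\beta)^2$. The exact and approximate log-likelihoods are

$$\ell(\beta)=\sum_i\log P_\beta(Y_i),\qquad \ell_G(\beta)=-\frac12\sum_i\left(\log\varsigma_i(\beta)^2+\frac{(Y_i-\mu_i(\beta))^2}{\varsigma_i(\beta)^2}\right).$$

Fix a rational bound $R>0$ on the logits, and set

$$\Theta=\{\beta:\|X\beta\|_\infty\le R\},\qquad \delta=\tanh(R/2),\qquad a=\sigma'(R)=\frac{1-\delta^2}{4}.$$

Thus $\Theta$ is the polytope on which $|p_{ij}-\tfrac12|\le\delta/2$ for every voter.

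For vectors indexed by voters, write $\langle f,g\rangle=N^{-1}\sum_{ij}f_{ij}g_{ij}$ and $\|f\|^2=\langle f,f\rangle$. Products and functions of such vectors are taken entrywise. Let $\Pi$ be the orthogonal projection that replaces each entry by its precinct average, and let $\mathcal U$ be the column space of $X$. The *segregation* of the voterfile is

$$\rho(X)=\min_{0\ne u\in\mathcal U}\frac{\|\Pi u\|^2}{\|u\|^2}.$$

If the model has an intercept, this is the smallest between-precinct share of variance of any linear combination of covariates. Our two thresholds are

$$\rho_{\rm cv}=\delta^2,\qquad \rho_{\rm id}=\left(\frac{\delta^2}{2-\delta^2}\right)^2 .$$

| Range of the $p_{ij}$ | $\rho_{\rm id}$ | $\rho_{\rm cv}$ |
|---|---|---|
| $[0.25,0.75]$ | 0.02 | 0.25 |
| $[0.10,0.90]$ | 0.22 | 0.64 |
| $[0.05,0.95]$ | 0.46 | 0.81 |

Throughout, $R$ and a level $\rho\in(0,1)$ are fixed, and the positive constants $c,C$ depend only on them. Computing a point in polynomial time means computing it to accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$ and the size of the rational input.

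## 3. Concavity of the Exact Likelihood

Our first result does not assume that the model is correct.

**Theorem 1** ***(Concavity Threshold)***

*(i) If $\rho>\rho_{\rm cv}$, there is $m_0=m_0(R,\rho)$ with the following property. Whenever $\rho(X)\ge\rho$ and all $m_i\ge m_0$, the function $\ell$ is strongly concave on $\Theta$ for every vector of returns, and its maximizer is computable in polynomial time. If $\rho>(1+\delta^2)/2$, we may take $m_0=1$.*

*(ii) If $\rho<\rho_{\rm cv}$, there are arbitrarily large constants $m$ for which the following problem is NP-hard. Given a voterfile with $\rho(X)\ge\rho$ and all $m_i=m$, together with its returns, find $\beta\in\Theta$ with $\ell(\beta)\ge\max_\Theta\ell-1$. Concavity already fails on such voterfiles when $d=2$.*

The reason for (i) is that a precinct total reveals the part of the logistic sufficient statistic that is constant within the precinct. Aggregation can therefore remove only as much curvature as there is within-precinct variation. We prove that, for all $\beta,b\in\mathbb R^d$ and $u=Xb$,

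$$-\frac1N\,b^\top\nabla^2\ell(\beta)\,b\;\ge\;\langle u,\sigma'(X\beta)u\rangle-\gamma\,\|u-\Pi u\|^2 \tag{1}$$

with $\gamma=1/2$. For $\beta\in\Theta$, the constant improves to $1/4+o(1)$ as $\min_i m_i\to\infty$.

The right side of (1) can only increase when $\beta$ is shrunk toward zero. If it is positive definite at a fitted value, it is positive definite along the whole segment from the origin. This gives a checkable version, for the exact likelihood, of the observation in [7] that the well-behaved region often extends to $\beta=0$.

## 4. Identification via a Monotone Moment Equation

**Assumption 1** ***(Realizability)*** *The returns are drawn from the model at some $\beta^*\in\Theta$.*

Under this assumption much less segregation is needed. We use the precinct covariate means $\bar x_i$ as instruments, which leads to the equation $\sum_i\bar x_i(Y_i-\mu_i(\beta))=0$. For a linear link this is a weighted Goodman regression. To handle the boundary of $\Theta$, we define $\tilde\beta\in\Theta$ by the variational inequality

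$$\big\langle \Pi X(\beta-\tilde\beta),\ \sigma(X\tilde\beta)-V\big\rangle\ge0\qquad\text{for all }\beta\in\Theta. \tag{2}$$

This depends on $V$ only through the counts. Estimation by monotone variational inequalities follows Juditsky and Nemirovski [12]. The issue here is whether monotonicity survives aggregation. Write $L=\max_{0\ne u\in\mathcal U}\|u\|_\infty/\|u\|$.

**Theorem 2** ***(Recovery Above the Threshold)*** *Suppose Assumption 1 holds and $\rho(X)\ge\rho>\rho_{\rm id}$.*

*(i) The map $\beta\mapsto(\mu_i(\beta))_{i\le n}$ is injective on $\Theta$. Inequality (2) has a unique solution, computable in polynomial time, and for all $n$, $d$ and precinct sizes,*

$$\mathbb E\,\|X(\tilde\beta-\beta^*)\|^2\le\frac{16}{(\sqrt\rho-\sqrt{\rho_{\rm id}})^2}\cdot\frac dN .$$

*(ii) Suppose also that $\min_i m_i\ge C\log N$ and $N/n\ge CL^2\log N$, for a sufficiently large $C$. With probability at least $1-2/N$, each of $\ell$ and $\ell_G$ has a unique global maximizer on $\Theta$, and both are computable in polynomial time.*

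The denominator in (i) counts voters rather than precincts. For comparison, the Cramér–Rao bound for this risk is at least $4d/N$ even when every ballot is observed.

The next result shows that no other method can lower the threshold.

**Theorem 3** ***(Failure Below the Threshold)*** *Let $\rho<\rho_{\rm id}$. There is $c>0$ such that the following hold.*

*(i) For arbitrarily large $m$, there is a voterfile with $d=2$, a fixed number of precincts of size $m$, and $\rho(X)\ge\rho$, together with $\beta^\pm\in\Theta$ satisfying $\|X(\beta^+-\beta^-)\|\ge c$. The two parameters give the same mean and variance in every precinct. The total variation distance between the two laws of the returns is $O(m^{-1/3})$.*

*(ii) There is a family of instances $(X,\beta^*)$ satisfying Assumption 1, with $\rho(X)\ge\rho$ and $\min_i m_i/(L^2\log N)\to\infty$, that has two properties:*

- *Every maximizer $\hat\beta$ of $\ell$ or $\ell_G$ on $\Theta$ satisfies $\|X(\hat\beta-\beta^*)\|_\infty\to0$ in probability, uniformly over the family as $N\to\infty$.*
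- *Unless NP = RP, no randomized polynomial-time algorithm returns $\beta$ with $\|X(\beta-\beta^*)\|\le c$ with probability at least $2/3$ on every instance.*

Identifiability here means identifiability from means and variances, as in the analysis of $\ell_G$ in [7]. The full law of the returns determines $\beta$ whenever $\rho(X)>0$, since $\log\{P_\beta(Y_i=m_i)/P_\beta(Y_i=0)\}=m_i\bar x_i^\top\beta$. Theorem 3(i) shows that this formal identifiability need not give usable information.

A single evenly spread covariate, such as gender, makes $\rho(X)$ small. When covariate vectors repeat, better instruments are available. Let $\Gamma$ average over voters who have identical covariates. Let $P_{\mathcal W}$ be the orthogonal projection onto the range of $\Gamma\Pi$, and let $H$ be the pseudoinverse of $\Gamma\Pi$. Define

$$\rho^+(X)=\min_{0\ne u\in\mathcal U}\frac{\|P_{\mathcal W}u\|^2}{\|u\|^2},\qquad A=\max_{0\ne u\in\mathcal U}\frac{\|Hu\|}{\|P_{\mathcal W}u\|}.$$

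**Proposition 4** ***(Repeated Covariates)*** *Always $\rho^+(X)\ge\rho(X)$. Theorem 2(i) holds under the weaker condition $\rho^+(X)\ge\rho>\rho_{\rm id}$ if $H$ replaces $\Pi$ in (2). The risk bound is multiplied by $A^2$, and the running time is also polynomial in $A$.*

## 5. Spurious Optima

Theorem 1 confirms the expectation of [7] for the exact likelihood, when variation is measured by $\rho(X)$. Two stronger statements are false. Call a local maximum *spurious* if it lies in the interior of $\Theta$ and is not a global maximum on $\Theta$.

**Theorem 5** ***(Spurious Optima)*** *There are examples of the following kinds, with $d=2$, Assumption 1 in force, and arbitrarily many precincts of arbitrarily large size.*

*(i) For every $R$: $\rho(X)>\rho_{\rm id}$, and both $\mathbb E\ell$ and $\mathbb E\ell_G$ have a spurious local maximum.*

*(ii) For every $R>8$ and $\rho<1$: $\rho(X)\ge\rho$ and $\ell$ is strongly concave on $\Theta$ for all returns, but $\mathbb E\ell_G$ has a spurious local maximum.*

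By (i), local ascent can fail on voterfiles where Theorem 2 succeeds, so the starting point $\tilde\beta$ matters. By (ii), the Normal approximation can create optima of its own. This corrects the assertion in [7, Section 3] that optima of the approximation carry over to the exact likelihood in large precincts. Far from $\beta^*$, the counts lie in the tails of the fitted distribution, where a local limit theorem does not control log-probabilities.

## 6. Conclusion

Over all voterfiles with a given segregation, $\rho_{\rm cv}$ is the boundary of tractable likelihood maximization for arbitrary returns in large precincts. For returns drawn from the model, the boundary of tractable recovery is $\rho_{\rm id}$. The resulting procedure is to solve (2) and then maximize either likelihood near the solution.

These are worst-case thresholds, and a particular voterfile below them may still be easy. Two questions remain open. First, the segregation that excludes spurious optima of $\mathbb E\ell$ in large precincts lies in $(\rho_{\rm id},\rho_{\rm cv}]$, but we have not found its value. Second, Theorem 3 uses precincts that are large relative to their number. With bounded sizes and very many precincts, higher moments may permit efficient recovery below $\rho_{\rm id}$.

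## References

[1] H. Boistard, H. P. Lopuhaä, and A. Ruiz-Gazen. Approximation of rejective sampling inclusion probabilities and application to high order correlations. *Electronic Journal of Statistics*, 6:1967–1983, 2012.

[2] A. Brahmbhatt, R. Saket, and A. Raghuveer. PAC learning linear thresholds from label proportions. In *NeurIPS*, 2023.

[3] R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, and A. Muñoz Medina. Easy learning from label proportions. In *NeurIPS*, 2023.

[4] S. Cannon and E. Rosenman. Statistical assessments of representational reforms: A case study from Los Angeles. *arXiv:2608.17083*, 2026.

[5] J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35:1317–1321, 1964.

[6] B. Fish and L. Reyzin. On the complexity of learning from label proportions. *arXiv:2004.03515*, 2020.

[7] N. Fishman and E. Rosenman. Estimating vote choice in U.S. elections with approximate Poisson-Binomial logistic regression. In *OPT: Workshop on Optimization for Machine Learning*, 2024.

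[8] L. A. Goodman. Ecological regressions and behavior of individuals. *American Sociological Review*, 18:663–664, 1953.

[9] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35:1491–1523, 1964.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

[11] A. Javanmard, M. Fahrbach, and V. Mirrokni. PriorBoost: An adaptive algorithm for learning from aggregate responses. *arXiv:2402.04987*, 2024.

[12] A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. *Automation and Remote Control*, 80:1878–1893, 2019.

[13] C. McCartan and S. Kuriwaki. Identification and semiparametric estimation of conditional means from aggregate data. *arXiv:2509.20194*, 2025.

[14] R. L. Prentice and L. Sheppard. Aggregate data studies of disease risk factors. *Biometrika*, 82:113–125, 1995.

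[15] E. Rosenman. Some new results for Poisson binomial models. *arXiv:1907.09053*, 2019.

[16] E. Rosenman and N. Viswanathan. Using Poisson binomial GLMs to reveal voter preferences. *arXiv:1802.01053*, 2018.

[17] R. Saket. Learnability of linear thresholds from label proportions. In *NeurIPS*, 2021.

[18] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[19] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

## Appendix A. Methods

### A.1. Hessians and Likelihood Bounds

Consider one precinct with $m$ voters, logits $z_j$, probabilities $p_j$ with average $\bar p$, and observed share $y=k/m$. Its exact log-likelihood $\ell_i$ has the following second derivative along a direction $u$ in logit space [15]:

$$-\partial_u^2\ell_i=\sum_j\sigma'(z_j)u_j^2-\operatorname{Var}\Big(\sum_ju_jV_j\,\Big|\,Y=k\Big). \tag{3}$$

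The conditional variance is unchanged when a constant is added to $u$. It vanishes for $k\in\{0,m\}$. For $0<k<m$, define the shifted probabilities $q_j=\sigma(z_j+\alpha)$, with $\alpha$ chosen so that $\sum_jq_j=k$. The law of $V$ given $Y=k$ is the same under $p$ and $q$.

**Lemma 6** *The conditional variance in (3) is at most $\frac12\sum_ju_j^2$. If all $|z_j|\le R$ and $0<k<m$, it is also at most $\sum_j\big(q_j(1-q_j)+\epsilon_m\big)u_j^2$, where $\epsilon_m$ depends only on $m$ and $R$, and $\epsilon_m\downarrow0$.*

**Proof** Let $\pi_j$ be the conditional mean of $V_j$, and let $B$ be the conditional covariance matrix, so that $B_{jj}=\pi_j(1-\pi_j)$. For $j\ne l$, let $b_s$ be the probability that the other voters sum to $s$. Then $B_{jl}$ is a positive multiple of $b_{k-2}b_k-b_{k-1}^2$. This is nonpositive because Poisson-Binomial laws are log-concave. The rows of $B$ sum to zero, so

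$$u^\top Bu=\sum_{j<l}|B_{jl}|(u_j-u_l)^2\le2\sum_j\pi_j(1-\pi_j)u_j^2. \tag{4}$$

This proves the first claim.

For the second, fix $\tau\in(0,\frac12)$. Exchanging two votes changes the probability of a configuration by a factor of at most $e^{2R}$. Hence $\pi_j\le e^{2R}\pi_l$ for all $j,l$, and so $\pi_j\le e^{2R}y$. If $y<\tau$, then (4) is at most $2e^{2R}\tau\sum_ju_j^2$. The case $y>1-\tau$ is symmetric.

Now let $\tau\le y\le1-\tau$. Every $q_j$ has logit within $2R$ of the logit of $y$. Thus $D=\sum_jq_j(1-q_j)$ is at least $m$ times a positive constant depending on $\tau$ and $R$. Hájek's expansion ([9, Theorem 5.2]; see [1, (2.2) and (2.11)]) states that, uniformly in $j\ne l$ as $D\to\infty$,

$$\pi_j=q_j+o(1),\qquad B_{jl}=-B_{jj}B_{ll}/D+o(1/D).$$

It follows that

$$u^\top Bu\le\sum_j\Big(B_{jj}+\frac{B_{jj}^2}{D}+o(m/D)\Big)u_j^2-\frac1D\Big(\sum_jB_{jj}u_j\Big)^2\le\sum_j\big(q_j(1-q_j)+o(1)\big)u_j^2 .$$

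Let $m\to\infty$ and then $\tau\to0$. ■

**Lemma 7** *Suppose all $|z_j|\le R$, and let*

$$I(y)=\sup_\alpha\Big\{\alpha y-\frac1m\sum_j\log(1-p_j+p_je^\alpha)\Big\}.$$

*Then $0\le-\log P(Y=k)-mI(y)\le\log(m+1)$. Moreover, the precinct's contribution $\mathcal L_i$ to either $-\ell$ or $-\ell_G$ satisfies*

$$2m(y-\bar p)^2-C\log(m+1)\le\mathcal L_i\le Cm(y-\bar p)^2+C\log(m+1), \tag{5}$$

*with $C$ depending only on $R$.*

**Proof** For $k\in\{0,m\}$ we have $P(Y=k)=e^{-mI(y)}$. Otherwise $P_p(Y=k)=e^{-mI(y)}P_q(Y=k)$. A Poisson-Binomial law with integer mean has its mode at that mean [5], so $1/(m+1)\le P_q(Y=k)\le1$. This proves the first claim.

Hoeffding's lemma gives $I(y)\ge2(y-\bar p)^2$. For any $r\in[0,1]^m$ with average $y$, the variational formula for relative entropy gives

$$I(y)\le\frac1m\sum_j\mathrm{KL}(r_j\|p_j)\le\frac1{am}\sum_j(r_j-p_j)^2 .$$

If $y\le\bar p$, choose $r_j=p_jy/\bar p$. Since $\bar p\ge a$, this gives $I(y)\le(y-\bar p)^2/a^3$. The case $y>\bar p$ is symmetric. This proves (5) for $\ell$. For $\ell_G$, (5) follows from $am\le\varsigma_i^2\le m/4$. ■

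### A.2. Results Above the Thresholds

**Proof of Theorem 1(i)** In each precinct, center $u$ in the conditional variance in (3) and apply Lemma 6. Summing over precincts gives (1) with $\gamma=1/2$, and with $\gamma=1/4+\epsilon_{m_0}$ on $\Theta$. On $\Theta$, the right side of (1) is at least $\big(a-\gamma(1-\rho)\big)\|u\|^2$. Finally,

$$a-\frac{1-\rho}4=\frac{\rho-\delta^2}4,\qquad a-\frac{1-\rho}2=\frac12\Big(\rho-\frac{1+\delta^2}2\Big).$$

This proves both concavity claims. The value and gradient of $\ell$ are computable in polynomial time by multiplying out the generating polynomials of the counts. The ellipsoid method then maximizes $\ell$ over the polytope $\Theta$. ■

The next lemma is the source of the constant $\rho_{\rm id}$. It is an angle bound of Kantorovich–Wielandt type [10].

**Lemma 8** *Suppose $\rho(X)\ge\rho>\rho_{\rm id}$, and put $\lambda=\frac{2-\delta^2}{8}(\sqrt\rho-\sqrt{\rho_{\rm id}})$. For all $u\in\mathcal U$ and $w\in[a,\frac14]^N$,*

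$$\langle\Pi u,wu\rangle\ge\lambda\|\Pi u\|\,\|u\|,\qquad\text{and hence}\qquad\|\Pi(wu)\|\ge\lambda\|u\|.$$

**Proof** The interval $[a,\frac14]$ has midpoint $(2-\delta^2)/8$ and radius $\delta^2/8$. Therefore

$$\langle\Pi u,wu\rangle\ge\frac{2-\delta^2}8\|\Pi u\|^2-\frac{\delta^2}8\|\Pi u\|\,\|u\|.$$

Now use $\|\Pi u\|\ge\sqrt\rho\,\|u\|$. The second claim follows from $\langle\Pi u,wu\rangle=\langle\Pi u,\Pi(wu)\rangle$. ■

**Proof of Theorem 2(i)** Let $\beta,\beta'\in\Theta$ and $u=X(\beta-\beta')$. The mean value theorem gives $\sigma(X\beta)-\sigma(X\beta')=wu$ with $w\in[a,\frac14]^N$. By Lemma 8,

$$\big\|\Pi\big(\sigma(X\beta)-\sigma(X\beta')\big)\big\|\ge\lambda\|X(\beta-\beta')\|, \tag{6}$$

which proves injectivity.

Let $P_{\mathcal U}$ be the orthogonal projection onto $\mathcal U$. Inequality (2) is the variational inequality on $X\Theta$ for the operator $T(z)=P_{\mathcal U}\Pi(\sigma(z)-V)$. This operator is $\frac14$-Lipschitz. By Lemma 8, it is strongly monotone with modulus $\lambda\sqrt\rho$. Consequently the map

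$$z\mapsto\operatorname{Proj}_{X\Theta}\big(z-16\lambda\sqrt\rho\,T(z)\big)$$

is a contraction with factor $(1-16\lambda^2\rho)^{1/2}$. Its fixed points are exactly the vectors $X\tilde\beta$ with $\tilde\beta$ solving (2). Each projection is a convex quadratic program. This proves existence, uniqueness and the running time.

Put $p^*=\sigma(X\beta^*)$ and $u=X(\tilde\beta-\beta^*)$. Let $P$ project orthogonally onto the $d$-dimensional space $\Pi\mathcal U$. Taking $\beta=\beta^*$ in (2) gives

$$\lambda\|\Pi u\|\,\|u\|\le\langle\Pi u,\sigma(X\tilde\beta)-p^*\rangle\le\langle\Pi u,V-p^*\rangle\le\|\Pi u\|\,\|P(V-p^*)\|.$$

Hence

$$\|X(\tilde\beta-\beta^*)\|\le\|P(V-p^*)\|/\lambda. \tag{7}$$

The votes are independent with variances at most $\frac14$, so $\mathbb E\|P(V-p^*)\|^2\le d/(4N)$. Since $\lambda\ge(\sqrt\rho-\sqrt{\rho_{\rm id}})/8$, the risk bound follows. ■

**Proof of Proposition 4** For $u\in\mathcal U$ we have $\Gamma u=u$. So $\|\Pi u\|^2=\langle u,\Gamma\Pi u\rangle\le\|P_{\mathcal W}u\|\,\|\Pi u\|$, which gives $\rho^+(X)\ge\rho(X)$.

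The vector $Hu$ is constant within precincts, so the modified inequality (2) uses only the counts. Also $\Gamma Hu=P_{\mathcal W}u$. The difference $wu=\sigma(X\beta)-\sigma(X\beta')$ is fixed by $\Gamma$. The proof of Lemma 8, with $P_{\mathcal W}$ in place of $\Pi$, therefore gives

$$\langle Hu,wu\rangle=\langle P_{\mathcal W}u,wu\rangle\ge\lambda\|P_{\mathcal W}u\|\,\|u\|\ge(\lambda/A)\|Hu\|\,\|u\|.$$

Repeat the preceding proof with $T(z)=P_{\mathcal U}H^\top(\sigma(z)-V)$ and with $P$ projecting onto $H\mathcal U$. The monotonicity modulus is unchanged, the Lipschitz constant is at most $A/4$, and (7) holds with $\lambda/A$. ■

The following lemma needs no assumption on segregation.

**Lemma 9** *Under Assumption 1, the event*

$$E=\{(Y_i-\mu_i(\beta^*))^2\le m_i\log N\text{ for all }i\}$$

*has probability at least $1-2/N$. On $E$, every maximizer $\hat\beta$ of $\ell$ or $\ell_G$ on $\Theta$ satisfies*

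$$\sum_i\big(\mu_i(\hat\beta)-\mu_i(\beta^*)\big)^2/m_i\le Cn\log N.$$

**Proof** Hoeffding's inequality gives $P(E^c)\le2n/N^2$. On $E$, the upper bound in (5) shows that the negative log-likelihood at $\beta^*$ is at most $Cn\log N$. The same then holds at $\hat\beta$. The lower bound in (5) gives $\sum_i(Y_i-\mu_i(\hat\beta))^2/m_i\le Cn\log N$, and the triangle inequality finishes the proof. ■

**Proof of Theorem 2(ii)** Work on $E$, and let $\epsilon>0$ be a small constant chosen below. By Lemma 9 and (6), every global maximizer satisfies $\|X(\hat\beta-\beta^*)\|^2\le Cn\log N/N$. By (7), the same holds for $\tilde\beta$, because $\|\Pi(V-p^*)\|^2\le n\log N/N$.

With a large enough constant in the hypotheses, the logits of all these points are within $\epsilon/2$ of the true logits. Let $\beta_0$ approximate $\tilde\beta$ to within $\epsilon/2$ in every logit. The polytope

$$\mathcal K=\{\beta\in\Theta:\|X(\beta-\beta_0)\|_\infty\le2\epsilon\}$$

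then contains every global maximizer. At any $\beta\in\mathcal K$, each precinct has

$$|y-\bar p|\le3\epsilon/4+\sqrt{\log N/m_i}\le\epsilon .$$

It suffices to show that both log-likelihoods are strongly concave on $\mathcal K$.

Fix a precinct and put $w_j=\sigma'(z_j)$. For $\epsilon<\sigma'(R+1)$, the shift satisfies $|\alpha|\le\epsilon/\sigma'(R+1)$. Hence $q_j(1-q_j)\le w_j+C\epsilon$. Apply Lemma 6 to $u-\bar u_w$, where $\bar u_w=\sum_jw_ju_j/\sum_jw_j$. Since $\sum_j(u_j-\bar u_w)^2\le\sum_ju_j^2/(4a)$, equation (3) gives

$$\partial_u^2\mathcal L_i\ge\frac{(\sum_jw_ju_j)^2}{\sum_jw_j}-C\Big(\epsilon+\epsilon_m+\frac1m\Big)\sum_ju_j^2 \tag{8}$$

for the exact likelihood.

For $\ell_G$, write $\bar w=m^{-1}\sum_jw_j$, so that $\mathcal L_i=\frac12\log(m\bar w)+m(y-\bar p)^2/(2\bar w)$. Put $s^2=m^{-1}\sum_ju_j^2$. Along $u$, the first derivatives of $\bar p$ and $\bar w$ are at most $s$ in absolute value, and the second derivatives are at most $s^2$. Differentiating twice gives

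$$\partial_u^2\mathcal L_i=m(\partial_u\bar p)^2/\bar w+O\big((1+m|y-\bar p|)s^2\big),$$

so (8) holds here as well.

Summed over precincts, the leading term of (8) is at least $4N\|\Pi(wu)\|^2\ge4N\lambda^2\|u\|^2$, by Lemma 8. For $\epsilon$ small and $\min_im_i$ large, the remainder is at most half of this lower bound. Both functions are thus strongly concave on $\mathcal K$, where the ellipsoid method finds their maximizers. ■

### A.3. Results Below the Thresholds

We use three types of precinct. Here $z,h,t$ are linear forms in $\beta$, so specifying a voter's logit specifies that voter's covariates.

| Type | Logits | Squared mean logit | Mean squared logit |
|---|---|---|---|
| $\mathrm{Pure}(z)$ | all $z$ | $z^2$ | $z^2$ |
| $\mathrm{Pair}(h,t)$ | $h+t$ and $h-t$, half each | $h^2$ | $h^2+t^2$ |
| $\mathrm{Triple}_\nu(h,t)$ | $t+h,\ t-h,\ -t$ in fractions $\frac\nu2,\frac\nu2,1-\nu$ | $(2\nu-1)^2t^2$ | $\nu h^2+t^2$ |

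A construction lists types with positive rational weights. We include each type $\kappa$ times its weight, where $\kappa$ is a common denominator. All precincts have size $m$, which ranges over the multiples of a fixed integer that makes all counts integral. The segregation is the minimum, over $\beta\ne0$, of the ratio of the weighted totals of the last two columns.

Define

$$g(h,t)=\frac{1+\cosh t}{\cosh h+\cosh t}.$$

For $h\neq0$ this is strictly increasing in $|t|$, and $g(R,0)=1-\delta^2$. The identity $\sigma(x+y)+\sigma(x-y)-1=\sinh x/(\cosh x+\cosh y)$ gives the expected shares

$$\bar p_{\rm Pair}=\frac12+\frac{\sinh h}{2(\cosh h+\cosh t)},\qquad \bar p_{\rm Triple}=\frac12+\frac12\tanh\frac t2\,\Big(\nu\big(1+g(h,t)\big)-1\Big). \tag{9}$$

Choose $h_0,\eta>0$ with $h_0+\eta<R$ and with $e^{h_0}$ and $e^{\eta/3}$ rational. Then $g_0=g(h_0,\eta)\in(0,1)$ is rational. It can be made arbitrarily close to $1-\delta^2$ by taking $(h_0,\eta)$ near $(R,0)$.

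We reduce from 1-in-3 SAT, in which each clause has three literals and exactly one must be true. This problem is NP-complete [18]. Variable $k$ will have a coefficient $t_k$. For a clause $e$, let $t_e$ be the sum of its three terms $\pm t_k$, with a minus sign for each negated literal.

**Proof of Theorem 1(ii)** Arrange that $1-g_0\ge\rho$. Given a formula on $K$ variables, take coefficients $(h,t_0,t_1,\dots,t_K)$. For each $k=0,\dots,K$, include the following block:

- $\mathrm{Pure}(h)$, with integer weight $M$ and observed share $\sigma(h_0)$;
- $\mathrm{Pair}(h,t_k)$, with weight $g_0$ and observed share $\frac12$;
- $\mathrm{Pure}(h+t_k)$ and $\mathrm{Pure}(h-t_k)$, each with weight $(1-g_0)/2$ and observed share $\frac12$.

For each clause $e$, include $\mathrm{Pure}((t_0+t_e)/4)$ with weight 1 and observed share $\frac12$.

A block contributes $(M+1)h^2+(1-g_0)t_k^2$ to the numerator of the segregation ratio and $(M+1)h^2+t_k^2$ to the denominator. Clause precincts contribute equally to both. Hence $\rho(X)\ge1-g_0\ge\rho$. The set $\Theta$ is given by the conditions $(h,t_k)\in\Delta=\{(h,t):|h|+|t|\le R\}$ for all $k$.

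Write the negative log-likelihood of a block as $\kappa mF_m(h,t_k)$. The function $F_m$ is even in $t$. Put $\Lambda(z)=\log\cosh(z/2)$. At share $\frac12$, the function $I$ of Lemma 7 equals $\Lambda(z)$ for $\mathrm{Pure}(z)$. For $\mathrm{Pair}(h,t)$ the optimal shift is $-h$, and $I$ equals $\frac12\Lambda(h+t)+\frac12\Lambda(h-t)-\Lambda(t)$. So $F_m$ converges uniformly on $\Delta$ to

$$F(h,t)=M\,\mathrm{KL}\big(\sigma(h_0)\|\sigma(h)\big)+f(h,t),\qquad f(h,t)=\tfrac12\Lambda(h+t)+\tfrac12\Lambda(h-t)-g_0\Lambda(t).$$

We have $\partial_tf=\frac12\tanh(t/2)\,(g(h,t)-g_0)$. Therefore $f(h_0,\cdot)$ is minimized exactly at $\pm\eta$, and the minimizers of $F$ approach $(h_0,\pm\eta)$ as $M\to\infty$.

Fix $M$ so that all minimizers lie in $U=\{(h,t):\big||t|-\eta\big|<\eta/4\}$. By compactness and uniform convergence, there is $c>0$ such that, for all large $m$,

$$\min_{\Delta\setminus U}F_m\ge\min_\Delta F_m+c .$$

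In particular, $F_m$ has two minimizers $(h',\pm t')$ whose midpoint is not a minimizer. This gives the nonconcave example with $d=2$. Fix any such $m$ with $mc>1$ and $m\Lambda(\eta/4)>1$. None of these constants depends on the formula.

Suppose the formula is satisfiable. Set $h=h'$ and $t_0=t'$. Set $t_k=t'$ for true variables and $t_k=-t'$ for false ones. Every clause then has $t_0+t_e=0$, so this point maximizes the likelihood of every block and every clause precinct simultaneously.

Consequently, any $\beta\in\Theta$ within 1 of the maximum has every $(h,t_k)\in U$ and every $|t_0+t_e|<\eta$. Each of the four terms of $t_0+t_e$ is within $\eta/4$ of $\pm\eta$. Their signs therefore sum to an even integer of absolute value less than 2, which is zero. Declaring variable $k$ true when $t_k$ has the sign of $t_0$ gives a satisfying assignment. An algorithm for the stated problem thus decides 1-in-3 SAT. ■

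**Proof of Theorem 3(i)** Put $\nu=1/(1+g_0)$. As $g_0\to1-\delta^2$, we have $2\nu-1\to\sqrt{\rho_{\rm id}}$. So we can arrange that $(2\nu-1)^2>\rho$.

Take $\mathrm{Triple}_\nu(h,t)$ with weight 1 and $\mathrm{Pure}(h)$ with integer weight $M$, where $M/(M+1)\ge\rho$. The table gives $\rho(X)\ge\rho$. Let $\beta^\pm=(h_0,\pm\eta)$, so that $\|X(\beta^+-\beta^-)\|=2\eta/\sqrt{M+1}$.

The Pure precincts have the same law under both parameters. By (9), the Triple precincts have mean $m/2$ under both. Their two multisets of logits are negatives of each other, and $\sigma'$ is even, so their variances agree as well. This common variance is at least $am$.

The local limit theorem [7, Theorem 1] states that a Poisson-Binomial mass function is uniformly within $O(1/\varsigma^2)$ of the Normal density with the same mean and variance. The two mass functions therefore differ by $O(1/m)$ at every point. Sum this bound over $|k-m/2|\le m^{2/3}$, and use Chebyshev's inequality outside that range. The total variation distance is $O(m^{-1/3})$ per precinct, and the number of precincts is fixed. ■

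**Proof of Theorem 3(ii)** Unless NP = RP, no randomized polynomial-time algorithm finds the satisfying input of a circuit that is promised to have exactly one [19]. The same holds for 1-in-3 SAT, because a circuit of AND and NOT gates can be encoded without changing its number of solutions. Encode $z=x\wedge y$ by the clauses $(z,v_1,\neg x)$, $(z,v_2,\neg y)$ and $(v_1,v_2,v_3)$. Force the output $o$ to be true by the clause $(o,v_4,v_4)$. Here all the $v_j$ are fresh variables.

*The instances.* Take a formula with $K$ variables and unique solution $s\in\{\pm1\}^K$. Let $S$ be its total number of variables and clauses, and fix a target $r\in[K]$. Keep $\nu$ and $M$ from part (i), and choose a rational $\omega>0$ with $(2\nu-1)^2/(1+\omega)\ge\rho$. The coefficients are $(h,t_1,\dots,t_K)$, and $\beta^*=(h_0,\eta s)$. The voterfile contains:

- for each $k$, a block consisting of $\mathrm{Triple}_\nu(h,t_k)$, $\mathrm{Pair}(h,t_k)$ and $\mathrm{Pure}(h)$, with weights $1$, $\omega$ and $M$;
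- $S$ further copies of block $r$;
- for each clause $e$, the type $\mathrm{Pure}(t_e/3)$ with weight 1.

Then $n\asymp S$, and we take $m\asymp S^6$. A block contributes $(M+\omega)h^2+(2\nu-1)^2t_k^2$ to the numerator of the segregation ratio and $(M+\omega+\nu)h^2+(1+\omega)t_k^2$ to the denominator. Hence $\rho(X)\ge\rho$. The denominator also shows that, for every coefficient vector $b=(h,t)$,

$$\|Xb\|\ge c_1|t_r|,\qquad \|Xb\|^2\ge c_1\|b\|_\infty^2/S ,$$

where $c_1>0$ is a constant. Thus $L^2=O(S)$ and $m/(L^2\log N)\to\infty$.

*Maximum likelihood succeeds.* By Lemma 9, with probability at least $1-2/N$, every maximizer matches every true expected share to within $O(\sqrt{n\log N/m})=o(1)$. The $\mathrm{Pure}(h)$ precincts force $h=h_0+o(1)$. By (9), the Pair precincts then force $|t_k|=\eta+o(1)$, uniformly in $k$. The clause precincts force $t_e=-\eta+o(1)$, uniformly in $e$. For large $S$, the signs of the $t_k$ therefore satisfy the formula, and so they equal $s$. This proves consistency.

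*Efficient algorithms fail.* We can simulate the returns without knowing $s$. The laws of the $\mathrm{Pure}(h)$ and Pair precincts do not depend on $s$, and every clause precinct has true logit $-\eta/3$. For each Triple precinct, we sample as if $t_k=\eta$. All the probabilities involved are fixed rationals. By part (i), the simulated returns are within $O(nm^{-1/3})=O(1/S)$ of the true returns in total variation.

Take $c<c_1\eta$. An estimate with error at most $c$ has $\operatorname{sign}(t_r)=s_r$. An algorithm as in the statement, run on simulated returns, therefore finds $s_r$ with probability at least $2/3-O(1/S)$. Independent repetition and a majority vote, for each $r$ in turn, recover $s$ in randomized polynomial time. This implies NP = RP. ■

The lower bounds also hold if the model must contain an intercept. Add the mirror image of every precinct, replacing $x$ by $-x$ and any prescribed share $y$ by $1-y$, and then add a constant column. This leaves the segregation unchanged. In Theorem 1(ii), $\ell$ is then even in the intercept and concave in it by (3), so setting the intercept to zero never lowers $\ell$. In Theorem 3, take the true intercept to be zero. The $\mathrm{Pure}(\pm h)$ precincts determine it, and the rest of the proof is unchanged.

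### A.4. Spurious Optima

Repeating a voterfile only rescales its expected log-likelihoods, so the number of precincts in each example below can be made as large as we wish.

**Proof of Theorem 5(i)** Take coefficients $(\theta,t)$ with $\beta^*=(1,1)$, and put $r=R/3$. For a small rational $\epsilon>0$, choose a rational $\nu$ with $\epsilon\le2\nu-1-\sqrt{\rho_{\rm id}}\le2\epsilon$. The voterfile contains:

- $\mathrm{Pure}(r\theta)$ with weight $M$;
- $\mathrm{Pair}(r\theta,rt)$ with weight 1;
- $\mathrm{Triple}_\nu((R-3\epsilon)\theta,\epsilon t)$ with weight $W=\lceil\epsilon^{-7/2}\rceil$.

The segment $\theta=1$, $|t|\le3/2$ lies in the interior of $\Theta$. Both quadratic forms in the segregation ratio are diagonal. The ratio in the $\theta$ direction tends to 1 as $M\to\infty$. In the $t$ direction, for small $\epsilon$, it is

$$\frac{W\epsilon^2(2\nu-1)^2}{W\epsilon^2+r^2}\ge\frac{(\sqrt{\rho_{\rm id}}+\epsilon)^2}{1+r^2\epsilon^{3/2}}>\rho_{\rm id}.$$

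Let $Q(\theta,t)$ be the weighted sum of squared differences between the expected shares at $(\theta,t)$ and at $\beta^*$. By (5), either expected negative log-likelihood, divided by $\kappa m$, lies between $2Q-o(1)$ and $CQ+o(1)$ as $m\to\infty$. This holds uniformly on $\Theta$, with $C$ depending only on $R$.

The factor $\nu(1+g)-1$ in (9) vanishes when $g=1-\delta^2$ and $2\nu-1=\sqrt{\rho_{\rm id}}$. It is therefore $O(\epsilon)$ on the segment, and the Triple share there is $\frac12+O(\epsilon^2)$. The Pair share is even in $t$. It follows that

$$Q(1,-1)=O(W\epsilon^4)=O(\epsilon^{1/2}).$$

On the other hand, at $(1,0)$ and $(1,-3/2)$ the Pair term of $Q$ is at least $2c_2$, where $c_2>0$ depends only on $R$.

Fix $\epsilon$ so small that $CQ(1,-1)<c_2$. Choose $\tau>0$ so that the rectangle $[1-\tau,1+\tau]\times[-3/2,0]$ lies in the interior of $\Theta$ and the Pair term is at least $c_2$ on the edges $t=0$ and $t=-3/2$. Then choose $M$ so large that $\rho(X)>\rho_{\rm id}$ and the Pure term is at least $c_2$ on the other two edges.

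For large $m$, each normalized expected negative log-likelihood is at least $2c_2-o(1)$ on the boundary of the rectangle, and at most $c_2+o(1)$ at $(1,-1)$. Each expected log-likelihood therefore has a local maximum inside the rectangle.

A global maximizer of either function must reproduce every expected count, since $\beta^*$ maximizes each precinct's term and equality requires the correct mean. By Theorem 2(i), the only global maximizer on $\Theta$ is thus $\beta^*$, which lies outside the rectangle. ■

**Proof of Theorem 5(ii)** Take coefficients $(h,t)$ with $\beta^*=(4,4)$. Use $\mathrm{Pair}(t,h)$, whose logits are $t\pm h$, with weight 1, and $\mathrm{Pure}(h)$ with weight $M$. Then $\rho(X)=M/(M+1)$. For large $M$ this exceeds both $\rho$ and $(1+\delta^2)/2$, so $\ell$ is strongly concave by Theorem 1(i).

As $m\to\infty$, the function $-2\,\mathbb E\ell_G/(\kappa m)$ converges uniformly on $\Theta$ to

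$$\phi(h,t)+M\frac{(\sigma(h)-\sigma(4))^2}{\sigma'(h)},\qquad \phi(h,t)=\frac{\big(\sigma(t+h)+\sigma(t-h)-\sigma(8)-\frac12\big)^2}{2\big(\sigma'(t+h)+\sigma'(t-h)\big)} .$$

Direct evaluation gives

$$\phi(4,-4)>1.99,\qquad\phi(4,-3)<1.50,\qquad\phi(4,0)>3.53 .$$

Choose $0<\tau<\min(1,R-8)$ so that $\phi>1.9$ on the edges $t=-4$ and $t=0$ of the rectangle $[4-\tau,4+\tau]\times[-4,0]$. This rectangle lies in the interior of $\Theta$. Choose $M$ so large that the second term exceeds $1.9$ on the other two edges.

For large $m$, $\mathbb E\ell_G$ is larger at $(4,-3)$ than anywhere on the boundary of the rectangle, so it has a local maximum inside. As in part (i), its only global maximizer on $\Theta$ is $\beta^*$, which lies outside the rectangle. ■
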